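# Local search for low-leverage risk parity portfolios and a polynomial-time algorithm for the real linear polarization inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

When short sales are allowed, $n$ assets admit up to $2^n$ risk parity portfolios of unit volatility, and all but two of them can have arbitrarily large leverage. We give a deterministic algorithm that, for any covariance matrix with positive diagonal, selects one whose volatility-weighted positions have geometric mean at most $1/\sqrt n$. This bound is sharp. In addition, the $k$-th largest position is at most $3/\sqrt k$ for every $k$. The main step is to compute, for arbitrary real unit vectors $v_1,\dots,v_n$, a unit vector $u$ with $\prod_i|\langle v_i,u\rangle|\ge n^{-n/2}$. The existence of such a vector was the real linear polarization conjecture, proved in 2026 by averaging over exponentially many critical points. We give a different proof, which uses only local optimality conditions for an explicit surrogate objective. Both algorithms use polynomially many arithmetic operations and square roots. The exponents are large.

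**Keywords:** Risk parity, nonconvex optimization, partial linearization, local search, polarization constant.

## 1 Introduction

A system of quadratic equations can be easy to solve while a good solution remains difficult to find. Consider the risk parity equations

$$x_i(\Sigma x)_i=\frac1n,\qquad i=1,\dots,n, \tag{1.1}$$

where $\Sigma\succeq0$ is a covariance matrix with $\Sigma_{ii}>0$. They ask for a portfolio of unit volatility to which all assets contribute equally. Bai, Scheinberg and Tütüncü [5] showed that, once the signs of $x$ are fixed, (1.1) reduces to a convex problem. If $\Sigma\succ0$, each of the $2^n$ orthants contains one solution.

Bai and Scheinberg [4] treat risk parity, with box constraints and a regularizer for choosing among the solutions, as a nonconvex least-squares problem. They prove that alternating direction and linearization methods approach stationarity, and they observe that the computed points are globally good. This raises the question of whether a local method can choose the orthant with a global guarantee, for every $\Sigma$.

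We answer this question when the criterion is the size of the positions. The *exposure* to asset $i$ is $e_i=\sqrt{\Sigma_{ii}}\,|x_i|$, and $e_{(1)}\ge\dots\ge e_{(n)}$ are the sorted exposures. Throughout, every asset may be shorted, and the scale of $x$ is fixed by its volatility rather than by a budget constraint. Two examples show what can be expected.

**Example 1.1. Almost every orthant can be bad.** Let $\Sigma=(1-\delta)\mathbf 1\mathbf 1^T+\delta I$ with $0<\delta<1$. Then (1.1) reads $x_i(m+\delta x_i)=1/n$, where $m=(1-\delta)\sum_jx_j$. Replacing $x$ by $-x$, assume $m\ge0$. A negative coordinate has modulus at least $(n\delta)^{-1/2}$. The positive coordinates are equal, and their sum offsets the negative ones. Hence in each of the $2^n-2$ orthants with mixed signs, every exposure is at least $n^{-3/2}\delta^{-1/2}$.

**Example 1.2. Unavoidable exposures.** If $\Sigma$ is diagonal, every solution has $e_i=1/\sqrt n$ for all $i$.

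Next let $n=km$ with $m\ge2$. In each of $k$ orthogonal planes take unit normals to $m$ equally spaced lines through the origin, and let $\Sigma$ be the Gram matrix of these vectors $v_i$. For any solution, the component of $\sum_ix_iv_i$ in each plane has length $k^{-1/2}$ and bisects two adjacent lines (see Lemma 2.1). Thus $2k$ of the exposures equal $\sqrt k/(n\sin\frac{\pi}{2m})$, which is at least $2/(\pi\sqrt k)$.

We compute in deterministic polynomial time an orthant whose risk parity portfolio satisfies

$$\Big(\prod_{i=1}^ne_i\Big)^{1/n}\le\frac1{\sqrt n},\qquad\qquad e_{(k)}\le\frac3{\sqrt k}\quad(k=1,\dots,n). \tag{1.2}$$

This is Theorem 5.1. By Example 1.2, the first bound is sharp and the second is of the best possible order. Time is counted in arithmetic operations, comparisons and square roots, and the bound does not depend on the conditioning of $\Sigma$. Finite precision is discussed in Section 5.1.

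The first bound in (1.2) is a form of a well-known geometric statement. Up to scaling, the solutions of (1.1) are the *inverse eigenvectors* studied in [1, 11], and that bound is equivalent to the *real linear polarization inequality*: for unit vectors $v_1,\dots,v_n\in\mathbb R^d$ there is a unit vector $u$ with

$$\prod_{i=1}^n|\langle v_i,u\rangle|\ge n^{-n/2}. \tag{1.3}$$

The conjecture goes back to Benítez, Sarantopoulos and Tonge [7]. Martínez and Ortega-Moreno [13] proved it in 2026, in the stronger form $\sum_i\langle v_i,u\rangle^{-2}\le n^2$. In our language, some solution of (1.1) has $\sum_ie_i^2\le1$. So the *existence* of a portfolio satisfying (1.2) is known. That proof and its successors [2, 3, 9, 14, 18] rest on weighted sums over all solutions, and they do not identify a good orthant.

To our knowledge, no polynomial-time classical algorithm attaining (1.3) was known, even a randomized one. Averaging over a random direction gives $(Cn)^{-n/2}$ with $C\approx3.56$ [12]. The guarantees for semidefinite rounding [21] also lose a factor exponential in $n$. The longest signed sum $\sum_i\pm v_i$, suggested by Bang's lemma [6], satisfies (1.3) after normalization when $n\le14$ [19], but can fail for $n=34$ [15].

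Our main result, Theorem 4.2, is a deterministic polynomial-time algorithm that attains (1.3) exactly. It rests on a short new proof of the inequality. We replace the logarithmic barrier by an explicit surrogate, and show that *every* local maximizer of the surrogate that is not improved by one of at most $n$ explicit reflections satisfies (1.3) after normalization (Theorem 3.1). No result from the proofs cited above is used.

Several ingredients have precedents. Optimizing a surrogate to improve the quality of local optima is known as non-oblivious local search [10]. Our reflections are a preconditioned version of Bang's sign changes [6]. Trace arguments that yield a direction of improving curvature are common in algorithmic discrepancy; see [8] for a recent instance. The search over great circles in Section 5 is inspired by the proofs of Fejes Tóth's zone conjecture in [17, 22].

Section 2 defines the surrogate and Section 3 proves the landscape theorem. Section 4 turns it into an algorithm. Section 5 returns to portfolio selection, and Section 6 states what remains open.

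## 2 A surrogate for the logarithmic barrier

### 2.1 Notation and preliminaries

Replacing $x_i$ by $\sqrt{\Sigma_{ii}}\,x_i$, we may assume that $\Sigma=V^TV$, where $V$ has unit columns $v_1,\dots,v_n\in\mathbb R^d$. Then $e_i=|x_i|$. Passing to the span of the columns, we assume $d\le n$. The case $n=1$ is trivial, so let $n\ge2$.

Norms are Euclidean and logarithms are natural. We write $a_{ij}=\langle v_i,v_j\rangle$ and, for a given point $u$, $y_i=\langle v_i,u\rangle$. Define

$$P(u)=\frac{\prod_i|y_i|}{\|u\|^n},\qquad \Phi(u)=\sum_i\log|y_i|-\frac12\|u\|^2+\frac n2 .$$

Clearly $P\le1$. Along a ray, $\Phi$ is largest at norm $\sqrt n$, so

$$\Phi(u)\le\Phi\big(\sqrt n\,u/\|u\|\big)=\log\big(n^{n/2}P(u)\big). \tag{2.1}$$

To obtain (1.3), it therefore suffices to find $u$ with $\Phi(u)\ge0$. The following correspondence is known in both subjects [5, 11, 13].

**Lemma 2.1.** *Let $P(u)>0$ and $s_i=\operatorname{sign}y_i$. Then $\Phi$ has a unique maximizer $u^*$ on the cone $\{w:s_i\langle v_i,w\rangle>0\ \forall i\}$. The vector $x_i=1/(\sqrt n\,\langle v_i,u^*\rangle)$ is the unique solution of (1.1) with signs $s$, and*

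$$\prod_i|x_i|=\frac{n^{-n}}{P(u^*)}\le\frac{n^{-n}}{P(u)}.$$

*Proof.* On the cone, $\Phi$ is strictly concave and tends to $-\infty$ at the boundary and at infinity. Its unique stationary point satisfies $u^*=\sum_iv_i/\langle v_i,u^*\rangle$. Hence $\|u^*\|^2=n$ and $Vx=u^*/\sqrt n$, which gives (1.1) and the product formula. By (2.1), $P(u^*)\ge P(u)$.

If $x'$ solves (1.1) with signs $s$, then $\sqrt n\,Vx'$ is a stationary point of $\Phi$ in the same cone. Thus $Vx'=Vx$, and (1.1) gives $x'=x$. □

The function $-\Phi$ is self-concordant on the cone. We use the standard analysis of the damped Newton method [16, Section 4.1], which was applied to risk parity in [20]. From a point $u^0$ of the cone, the method increases $\Phi$ monotonically. For $0<\xi<0.1$, within $O(1+\Phi(u^*)-\Phi(u^0)+\log\log(1/\xi))$ steps it reaches a point $u'$ with

$$\|u'-u^*\|^2+\sum_i\Big(\frac{\langle v_i,u'\rangle}{\langle v_i,u^*\rangle}-1\Big)^2\le\xi^2. \tag{2.2}$$

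If $\Phi(u^0)\ge0$, the initial gap is at most $\frac n2\log n$. The whole difficulty is thus the choice of the cone.

### 2.2 The surrogate

Let $f$ be the continuous odd function given for $t\ge0$ by

$$f(t)=\begin{cases}\sqrt t,&0\le t\le1,\\ (35+t)/36,&1\le t\le2,\\ (43-3t)/36,&2\le t\le43/3,\\ 0,&t\ge43/3.\end{cases}$$

Let $\psi(t)=\int_0^tf$. This function is even, and $0\le\psi\le9$. We will maximize

$$\Psi(u)=\sum_i\psi(y_i)-\frac12\|u\|^2. \tag{2.3}$$

Write $p=\nabla\Psi(u)=\sum_if(y_i)v_i-u$ and $R(t,\delta)=\psi(t+\delta)-\psi(t)-f(t)\delta$. For every step $h$,

$$\Psi(u+h)-\Psi(u)=\langle p,h\rangle+\sum_jR\big(y_j,\langle v_j,h\rangle\big)-\frac12\|h\|^2. \tag{2.4}$$

We call this quantity the *gain* of $h$. Since $\langle p,u\rangle=\sum_iy_if(y_i)-\|u\|^2$, we also have

$$\Phi(u)=\sum_ig(y_i)+\frac12\langle p,u\rangle,\qquad g(t)=\log|t|+\frac12-\frac12tf(t). \tag{2.5}$$

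In (2.5), indices with $|y_i|<1$ create a deficit and indices with $|y_i|>1$ create a surplus. The function $f$ is designed so that only indices with a surplus can obstruct a step that repairs a deficit. We measure the obstruction and the deficit by

$$\kappa(t)=\frac{\min\{(t^2-1)_+,\,3\}}{36},\qquad \omega(t)=\frac12\big(|t|^{-1/2}-1\big)_+\quad(t\ne0).$$

**Lemma 2.2.** *The remainder $R$ satisfies:*

1. *$R(t,\delta)\ge-\delta^2/24$ for all $t,\delta$;*
2. *$R(t,\delta)\ge-\frac12\kappa(t)\delta^2$ if $|\delta|\le2$;*
3. *$R(t,\delta)\ge\delta^2/72$ if $t,\,t+\delta\in[-2,2]$;*
4. *$R(t,\delta)\ge\delta^2/(4\sqrt{|t|+\rho})$ if $\rho>0$, $|\delta|\le\rho$ and $|t|+\rho\le1$;*
5. *$R(t,-2t)=2tf(t)$.*

*Proof.* The function $f$ is absolutely continuous, so

$$R(t,\delta)=\int_0^{|\delta|}(|\delta|-z)\,f'(t+z\operatorname{sign}\delta)\,dz .$$

Almost everywhere, $f'(z)\ge\frac1{36}-\frac19\mathbf 1_{\{|z|>2\}}\ge-\frac1{12}$. Also $f'(z)=1/(2\sqrt{|z|})$ for $0<|z|<1$. This proves parts 1, 3 and 4, and part 2 for $|t|\ge2$.

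If $|t|,|\delta|\le2$, then $(2-|t|)(2-|\delta|)\ge0$ gives $|t|+|\delta|-2\le|t\delta|/2$. Therefore

$$R(t,\delta)\ge\frac{\delta^2}{72}-\frac{(|t|+|\delta|-2)_+^2}{18}\ge\frac{(1-t^2)\delta^2}{72}\ge-\frac12\kappa(t)\delta^2 .$$

Part 5 holds because $\psi$ is even. □

**Lemma 2.3.** *For all $t\ne0$, $\ g(t)\ge1.92\,\kappa(t)-1.91\,\omega(t)$.*

*Proof.* All three functions are even, so let $t>0$.

*Case $t\le1$.* With $r=\sqrt t$, the claim is

$$\varphi(r):=4\log r+1-r^3+1.91\,(1/r-1)\ge0 .$$

We have $\varphi'(r)=-q(r)/r^2$, where $q(r)=3r^4-4r+1.91$. The polynomial $q$ is convex, with $0<q(0.54)<0.0051$ and $q(0.55)<0<q(1)$. So it has exactly two real roots, $r_1\in(0.54,0.55)$ and $r_2\in(0.55,1)$. The minimum of $\varphi$ on $(0,1]$ is therefore attained at $r_1$ or at $1$.

Now $\varphi(1)=0$. From $\log0.54>-0.61619$ we get $\varphi(0.54)>0.0048$. On $[0.54,r_1]$ we have $|\varphi'|\le0.0051/0.54^2<0.02$. Hence $\varphi(r_1)>0.0048-0.0002>0$.

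*Case $1\le t\le2$.* The function

$$g(t)-1.92\,\kappa(t)=\log t+\frac12-\frac{t(35+t)}{72}-\frac{1.92\,(t^2-1)}{36}$$

is concave. It vanishes at $1$, and at $2$ it equals $\log2-\frac{19}{36}-0.16>0.005$.

*Case $t\ge2$.* Here $1.92\,\kappa(t)=0.16$. On $[2,43/3]$ we have $g'(t)=(3t-8)(2t-9)/(72t)$, and $g$ is increasing afterwards. So the minimum is attained at $2$ or at $9/2$. The point $2$ was just checked. Finally, $\log4.5>1.504$ gives $g(9/2)=\log4.5-1.34375>0.16$. □

## 3 Reflections and the quality of local solutions

At a point $u$, define

$$H=I+\sum_j\kappa(y_j)v_jv_j^T,\qquad T=\sum_j\kappa(y_j)=\operatorname{tr}(H-I),$$

$$\tau_i=v_i^TH^{-1}v_i\in(0,1],\qquad r_i=\sqrt{|y_i|}.$$

Note that $T\le n/12$ and $I\preceq H\preceq(1+n/12)I$. When no $y_i$ vanishes, let $S=\sum_i\omega(y_i)$. By (2.5) and Lemma 2.3,

$$\Phi(u)\ge1.92\,T-1.91\,S+\tfrac12\langle p,u\rangle. \tag{3.1}$$

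Our aim is to deduce $S\le T$ from local optimality.

For $0<|y_i|<1$, the *$i$-th reflection* is the step

$$h_i=-\frac{2y_i}{\tau_i}H^{-1}v_i .$$

It reflects $u$ across the hyperplane $v_i^\perp$ in the inner product defined by $H$, and changes $y_i$ to $-y_i$.

**Lemma 3.1.** *Let $0<|y_i|<1$ and $\tau_i>r_i$. Then $\|h_i\|<2r_i^{3/2}<2$, and the gain of $h_i$ is at least*

$$2r_i^3(\tau_i-r_i)-2r_i^{3/2}\|p\|.$$

*Proof.* We have $\|h_i\|^2\le h_i^THh_i=4r_i^4/\tau_i<4r_i^3$. In particular $|\langle v_j,h_i\rangle|\le2$ for every $j$. In (2.4), apply Lemma 2.2(5) to the term $j=i$ and Lemma 2.2(2) to the others. The gain is at least

$$\langle p,h_i\rangle+2r_i^3-\frac12h_i^THh_i=\langle p,h_i\rangle+2r_i^3\,\frac{\tau_i-r_i}{\tau_i}.$$

Since $\tau_i\le1$, the claim follows. □

So a small $|y_i|$ can persist only if $H$ is large in a direction related to $v_i$. Second-order optimality limits how many indices can share such directions. For $0<\rho<1$, let

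$$J_\rho=\{i:|y_i|\le1-\rho\},\qquad c_i=\frac1{2\sqrt{|y_i|+\rho}},\qquad M_\rho=\sum_{i\in J_\rho}c_iv_iv_i^T .$$

**Lemma 3.2.** *The gain of any step with $\|h\|\le\rho$ is at least $\langle p,h\rangle+\frac12h^T(M_\rho-H)h$. Moreover, if $\epsilon\ge0$ and $M_\rho\preceq(1+\epsilon)H$, then*

$$c_i\le(1+\epsilon)\Big(1+\frac n{12}\Big)\quad(i\in J_\rho),\qquad\sum_{i\in J_\rho}c_i(1-\tau_i)\le(1+\epsilon)\,T. \tag{3.2}$$

*Proof.* For the first assertion, use Lemma 2.2(4) for $j\in J_\rho$ and Lemma 2.2(2) for the other indices in (2.4).

Next, $c_i\le v_i^TM_\rho v_i\le(1+\epsilon)v_i^THv_i$. Finally, since $I-H^{-1}\succeq0$,

$$\sum_{i\in J_\rho}c_i(1-\tau_i)=\operatorname{tr}\big(M_\rho(I-H^{-1})\big)\le(1+\epsilon)\operatorname{tr}\big(H(I-H^{-1})\big)=(1+\epsilon)T.\qquad\square$$

**Theorem 3.1.** *Let $v_1,\dots,v_n$ be real unit vectors. Let $u$ be a local maximizer of $\Psi$ at which no reflection has positive gain. Then $\Phi(u)\ge T/100\ge0$, and so $u/\|u\|$ satisfies (1.3).*

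*Proof.* We have $p=0$, and Lemma 3.2 gives $M_\rho\preceq H$ for every $\rho\in(0,1)$. Let $\rho\to0$ in (3.2), with $\epsilon=0$. The first bound shows that no $y_i$ vanishes. The second gives

$$\sum_{|y_i|<1}\frac{1-\tau_i}{2r_i}\le T .$$

By Lemma 3.1, $\tau_i\le r_i$ whenever $|y_i|<1$. Hence

$$S=\sum_{|y_i|<1}\frac{1-r_i}{2r_i}\le T,$$

and (3.1) completes the proof. □

Since $\psi$ is bounded, $\Psi$ has a global maximizer. Theorem 3.1 is therefore already a complete proof of the real linear polarization inequality.

## 4 Partial linearization method with reflections

We now show that approximate versions of the optimality conditions suffice. Fix $\epsilon\in(0,0.01]$ and set

$$\rho=\frac{\epsilon}{9n^2},\qquad\eta=\frac{\epsilon\rho^2}2=\frac{\epsilon^3}{162\,n^4}. \tag{4.1}$$

The basic step is a partial linearization, in the spirit of [4]. The function $\psi(t)+t^2/24$ is convex, so $\Psi$ is the sum of a convex function and the concave quadratic $-\frac12u^TBu$, where $B=I+\frac1{12}VV^T$. Linearizing the first part and maximizing exactly gives the step $B^{-1}p$. By (2.4) and Lemma 2.2(1), its gain is at least

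$$\tfrac12\,p^TB^{-1}p\ge\frac{\|p\|^2}{2n}. \tag{4.2}$$

---

**Algorithm 1** Partial linearization with reflections

1. Choose $\epsilon$, define $\rho,\eta$ by (4.1), and set $u=0$.
2. Form the following trial steps at $u$:
   - (a) the step $B^{-1}p$;
   - (b) if $M_\rho\not\preceq(1+\epsilon)H$, the steps $\pm\rho z$, where $z$ is a unit vector with $z^TM_\rho z>(1+\epsilon)z^THz$;
   - (c) the reflections $h_i$, for all $i$ with $0<|y_i|<1$;
   - (d) the steps $\pm2v_i$, for all $i$.
3. If every trial step has gain at most $\eta$, return $u$. Otherwise take the best step and go to 2.

---

Symmetric Gaussian elimination performs the test in (b) and supplies $z$. An iteration thus costs $O(n^3)$ operations. The steps (d) are needed only in Section 4.1.

**Lemma 4.1.** *Suppose that $\Psi(u)\ge0$ and that every trial step at $u$ has gain at most $\eta$. Then $\|u\|\le5\sqrt n$, every $|y_i|\ge1/(9n^2)$, and*

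$$\|p\|\le\frac{\epsilon^{3/2}}{9n^{3/2}},\qquad S\le T+0.8\,\epsilon n,\qquad\Phi(u)\ge\frac T{100}-2\epsilon n .$$

*Proof.* From $\Psi(u)\ge0$ and $\psi\le9$ we get $\|u\|^2\le18n$. By (4.2), $\|p\|^2\le2n\eta$, which is the stated bound.

If $M_\rho\not\preceq(1+\epsilon)H$, then by Lemma 3.2 one of the steps $\pm\rho z$ has gain greater than $\epsilon\rho^2/2=\eta$. So $M_\rho\preceq(1+\epsilon)H$, and (3.2) holds.

Let $i\in J_\rho$. Then $c_i\le0.6\,n$, so $|y_i|+\rho\ge1/(4n^2)$ and $|y_i|\ge1/(9n^2)$. The last bound is trivial outside $J_\rho$. It follows that $\rho\le\epsilon|y_i|$, and

$$r_i\ge\frac1{3n},\qquad\frac1{2r_i}\le\sqrt{1+\epsilon}\;c_i\le(1+\epsilon)c_i .$$

By Lemma 3.1,

$$\tau_i-r_i\le\frac{\eta}{2r_i^3}+\frac{\|p\|}{r_i^{3/2}}\le\frac{\epsilon^3}{12n}+\frac{\sqrt{27}}9\,\epsilon^{3/2}\le\epsilon .$$

Let $S_0=\sum_{i\in J_\rho}\omega(y_i)$. Since $1/(2r_i)=\omega(y_i)+\frac12$ on $J_\rho$, these bounds and (3.2) give

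$$S_0\le\sum_{i\in J_\rho}\frac{1-\tau_i+\epsilon}{2r_i}\le(1+\epsilon)^2T+\epsilon\Big(S_0+\frac n2\Big).$$

As $T\le n/12$ and $\epsilon\le0.01$, this implies $S_0\le0.1\,n$. Substituting back gives $S_0\le T+0.77\,\epsilon n$. Each index outside $J_\rho$ has $\omega(y_i)\le\rho\le\epsilon/36$. Hence $S\le T+0.8\,\epsilon n$.

Finally, (3.1) gives

$$\Phi(u)\ge\frac T{100}-1.528\,\epsilon n-\frac12\|p\|\|u\|\ge\frac T{100}-2\epsilon n.\qquad\square$$

**Theorem 4.1.** *For real unit vectors $v_1,\dots,v_n$ and $\epsilon\in(0,0.01]$, Algorithm 1 takes at most $1458\,n^5/\epsilon^3$ steps. Its output satisfies*

$$P(u)^{1/n}\ge\frac{e^{-2\epsilon}}{\sqrt n}.$$

*Proof.* We have $\Psi(0)=0$ and $\Psi\le9n$, and each step gains more than $\eta$. So there are at most $9n/\eta$ steps. The bound on $P$ follows from Lemma 4.1 and (2.1). □

### 4.1 Attaining the bound exactly

To remove the error, we distinguish two cases according to the largest correlation $\alpha=\max_{i\ne j}|a_{ij}|$.

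**Lemma 4.2.** *Let $\alpha\le1/(2n^3)$. If $s\in\{\pm1\}^n$ and $\|Vs\|^2\ge n+\alpha$, then $\Phi(Vs)\ge0$. A greedy choice of signs gives $\|Vs\|^2\ge n+2\alpha$.*

*Proof.* For $u=Vs$, write $s_iy_i=1+b_i$. Then $|b_i|\le n\alpha\le\frac12$ and $\sum_ib_i=\|u\|^2-n\ge\alpha$. Using $\log(1+b)\ge b-b^2$ for $|b|\le\frac12$, we obtain

$$\Phi(u)=\sum_i\Big(\log(1+b_i)-\frac{b_i}2\Big)\ge\frac\alpha2-n^3\alpha^2\ge0 .$$

For the greedy choice, order the vectors so that $|a_{12}|=\alpha$. Choose the signs in turn so that $s_i\sum_{j<i}a_{ij}s_j\ge0$. Then $\|Vs\|^2=n+2\sum_is_i\sum_{j<i}a_{ij}s_j\ge n+2\alpha$. □

**Lemma 4.3.** *Let $\alpha\ge1/(4n^3)$ and $\epsilon=10^{-8}n^{-9}$. Then every $u$ satisfying the hypotheses of Lemma 4.1 has $\Phi(u)\ge\epsilon n$.*

*Proof.* Suppose that $\Phi(u)<\epsilon n$. Lemma 4.1 gives $T<300\,\epsilon n$ and $S<301\,\epsilon n$. Put

$$\beta=6000\,\epsilon n=6\cdot10^{-5}\,n^{-8},$$

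so that $T\le\beta$ and $\|p\|\le\beta$.

Replacing some $v_j$ by $-v_j$ changes neither $\Psi$, nor $\alpha$, nor the set of steps (d). We may thus assume that all $y_j>0$. If $y_j\ge1$, then $\kappa(y_j)\le T<\frac1{12}$, so $y_j-1\le18T$. If $y_j<1$, then $1-y_j\le4\omega(y_j)\le4S$. In both cases

$$|y_j-1|\le\beta,\qquad|f(y_j)-1|\le\beta .$$

Choose a row $i$ that contains an off-diagonal entry of modulus $\alpha$. The identity $\sum_ja_{ij}f(y_j)=y_i+\langle p,v_i\rangle$ gives

$$\Big|\sum_{j\ne i}a_{ij}\Big|\le(n+2)\beta\le\frac\alpha2 .$$

If that entry equals $-\alpha$, the other off-diagonal entries of the row sum to at least $\alpha/2$. So, whichever its sign, there is $j\ne i$ with $a_{ij}\ge\alpha/(2n)$.

We estimate the terms of (2.4) for the trial step $h=-2v_i$. Since $|f|\le37/36$,

$$R(y_i,-2)=\psi(2-y_i)-\psi(y_i)+2f(y_i)\ge2-5\beta .$$

Both $y_j$ and $y_j-2a_{ij}$ lie in $[-2,2]$, so Lemma 2.2(3) gives $R(y_j,-2a_{ij})\ge a_{ij}^2/18$. By Lemma 2.2(2), the other remainders sum to at least $-2T$. Also $\langle p,h\rangle-\frac12\|h\|^2\ge-2\beta-2$. The gain is therefore at least

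$$\frac{\alpha^2}{72n^2}-9\beta\ge\Big(\frac1{1152}-5.4\cdot10^{-4}\Big)n^{-8}>\eta,$$

a contradiction. □

**Theorem 4.2.** *There is a deterministic algorithm that, given unit vectors $v_1,\dots,v_n\in\mathbb R^d$, returns a unit vector $u$ with*

$$\prod_{i=1}^n|\langle v_i,u\rangle|\ge n^{-n/2}.$$

*It uses a number of arithmetic operations, comparisons and square roots polynomial in $n$ and $d$.*

*Proof.* Pass to the span of the vectors. If $\alpha\le1/(2n^3)$, use Lemma 4.2. Otherwise run Algorithm 1 with $\epsilon=10^{-8}n^{-9}$, and apply Theorem 4.1 and Lemma 4.3. In both cases $\Phi(u)\ge0$, and by (2.1) the normalized vector has the required property. □

The resulting bound is $O(n^{32})$ iterations, which we have not tried to optimize. Since (1.3) can be checked directly, one may stop as soon as it holds.

## 5 Application to risk parity portfolio selection

Theorem 4.2 and Lemma 2.1 give the first bound in (1.2). That bound still allows a few very large positions. To remove them, we apply Theorem 4.2 again, to the assets with the largest exposures, and use its output as a search direction.

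**Lemma 5.1.** *Let $\|u\|=1$, $P(u)>0$ and $w\in\mathbb R^d$. The maximum $P_{\max}$ of $P$ over the nonzero points of $\operatorname{span}(u,w)$ satisfies*

$$\log P_{\max}\ge\log P(u)+\frac12\sum_j\log\Big(1+\frac{\langle v_j,w\rangle^2}{\langle v_j,u\rangle^2}\Big)-n\|w\| .$$

*Proof.* Let $Z$ be a standard Cauchy random variable. We use the classical Poisson integrals

$$\mathbb E\log|a+bZ|=\tfrac12\log(a^2+b^2),\qquad\mathbb E\log(1+c^2Z^2)=2\log(1+c),$$

valid for real $(a,b)\ne(0,0)$ and $c\ge0$. Since $Z$ is symmetric and $\|u+Zw\|\,\|u-Zw\|\le1+Z^2\|w\|^2$, the second formula gives

$$\mathbb E\log\|u+Zw\|\le\log(1+\|w\|)\le\|w\|.$$

Apply the first formula to each factor $\langle v_j,u+Zw\rangle$, and use $\log P_{\max}\ge\mathbb E\log P(u+Zw)$. □

Approximate maximization of $P$ over a plane is simple. Take an orthonormal basis $z_1,z_2$ of the plane, and evaluate $P$ on the grid

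$$z_1+\frac{l}{50n}z_2,\qquad\frac l{50n}z_1+z_2,\qquad l\in\mathbb Z,\ |l|\le50n. \tag{5.1}$$

Up to sign, every direction is within angle $1/(100n)$ of a grid point. On the unit circle, $\prod_j\langle v_j,\cdot\rangle$ is a trigonometric polynomial of degree at most $n$. By Bernstein's inequality, its derivative is bounded in modulus by $nP_{\max}$. The best grid point therefore has $P\ge0.99\,P_{\max}$.

---

**Algorithm 2** Selection of a risk parity portfolio

1. Compute $u$ by Theorem 4.2.
2. Run the damped Newton method from $\sqrt n\,u/\|u\|$ to obtain $u'$ satisfying (2.2) with $\xi=0.004$. Set $u:=u'/\|u'\|$ and $\hat e_i:=1/(n|\langle v_i,u\rangle|)$.
3. If, for every $k$, the product of the $k$ largest $\hat e_i$ is at most $(2.9/\sqrt k)^k$, return the signs $s_i=\operatorname{sign}\langle v_i,u\rangle$.
4. Otherwise take a violating $k$, and let $K$ index the $k$ largest $\hat e_i$. Apply Theorem 4.2 to $(v_j)_{j\in K}$ to obtain a unit vector $w_0$.
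5. Replace $u$ by the best point of the grid (5.1) in $\operatorname{span}(u,w_0)$, and go to 2.

---

**Theorem 5.1.** *Let $\Sigma\succeq0$ have positive diagonal. Algorithm 2 executes Step 5 at most $5n\log n$ times and uses polynomially many arithmetic operations, comparisons and square roots. The orthant it returns contains exactly one solution $x$ of (1.1), and*

$$\Big(\prod_ie_i\Big)^{1/n}\le\frac1{\sqrt n},\qquad e_{(k)}\le\frac3{\sqrt k}\quad(k=1,\dots,n).$$

*In particular,*

$$\max_ie_i\le3,\qquad\sum_ie_i\le6\sqrt n,\qquad\sum_ie_i^2\le9(1+\log n).$$

*For $0<\xi<0.1$, a further $O(\log\log(1/\xi))$ Newton steps give every $x_i$ to relative accuracy $\xi$.*

*Proof.* By (2.1), Step 2 does not decrease $P$. We show that Step 5 increases $\log P$ by at least $0.1$.

Let $G>2.9/\sqrt k$ be the geometric mean of $(\hat e_j)_{j\in K}$, and set

$$w=\frac{2\sqrt k}{nG}\,w_0 .$$

The geometric mean of $|\langle v_j,w_0\rangle|$ over $K$ is at least $1/\sqrt k$. Hence the geometric mean of $|\langle v_j,w\rangle/\langle v_j,u\rangle|$ over $K$ is at least $2$. The function $t\mapsto\log(1+e^{2t})$ is increasing and convex, so Lemma 5.1 and Jensen's inequality give

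$$\log P_{\max}-\log P(u)\ge\frac k2\log5-\frac{2\sqrt k}G\ge k\Big(\frac{\log5}2-\frac2{2.9}\Big)>0.115 .$$

In particular, $\operatorname{span}(u,w_0)$ is a plane. The grid loses at most $-\log0.99<0.011$, so the increase exceeds $0.1$. Since $\log P\ge-\frac n2\log n$ after Step 1 and $\log P\le0$ always, the bound on the number of rounds follows. Each round takes polynomial time by Theorem 4.2 and Section 2.1.

At termination $P(u)\ge n^{-n/2}$. Lemma 2.1 gives the existence and uniqueness of $x$, and $\prod_ie_i\le n^{-n/2}$.

By (2.2), $e_i\le\frac{1.004}{0.996}\,\hat e_i\le1.01\,\hat e_i$. The $k$-th largest of the $\hat e_i$ is at most the geometric mean of the $k$ largest. Hence $e_{(k)}\le1.01\cdot2.9/\sqrt k<3/\sqrt k$. The next three bounds follow by taking $k=1$ and by summing over $k$. The last assertion follows from (2.2). □

In the terms of [4], the portfolio $x$ is a global minimizer, with value zero, of the second-order least-squares problem

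$$\min_x\ \sum_i\Big(x_i(\Sigma x)_i-\frac1n\Big)^2\quad\text{s.t.}\quad\sqrt{\Sigma_{ii}}\,|x_i|\le3\ \ \forall i,\qquad\sum_i\sqrt{\Sigma_{ii}}\,|x_i|\le6\sqrt n .$$

### 5.1 Finite precision

For rational $\Sigma$, the choice of the orthant does not rely on exact real arithmetic. A rational $LDL^T$ factorization gives the $v_i$ to any prescribed number of bits in polynomial time. Also $\alpha^2$ is rational, so the case distinction in Theorem 4.2 is exact.

*Small correlations.* If $\alpha=0$, any signs work. Otherwise it suffices to evaluate the greedy sums in Lemma 4.2 to within $\alpha/(4n)$, since this preserves $\|Vs\|^2\ge n+\alpha$.

*Algorithm 1.* Replace the $v_i$ by rational unit vectors at distance $n^{-c}$, for a large constant $c$. Lemma 4.3 still applies. Its margin $\epsilon n$ absorbs the perturbation, because the output has $\|u\|\le5\sqrt n$ and $|y_i|\ge1/(9n^2)$.

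At a rational $u$, the quantities $y$, $H$ and $h_i$ are rational. Round each $c_i$ down to a rational number, by a factor of at most $\sqrt{1+\epsilon}$. Lemma 3.2 remains true, and the proof of Lemma 4.1 has this factor to spare. The test in (b) is then exact.

All trial points have norm $O(n)$, and $\Psi$ is $O(n)$-Lipschitz on that range. Round them to a fixed grid of inverse polynomial mesh so that $\Psi$ changes by at most $\eta/8$. Evaluate gains to within $\eta/8$, and accept a step when its computed gain exceeds $\eta/2$. Each accepted step then gains at least $3\eta/8$, and at termination every unrounded trial step gains at most $\eta$.

*Algorithm 2.* A unit vector with $P\ge n^{-n/2}$ has every $|y_i|\ge n^{-n/2}$. Polynomially many bits therefore give inverse polynomial relative accuracy in the Newton steps and in the products that determine the progress. The gap between $0.115-0.011$ and $0.1$ absorbs these errors.

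## 6 Concluding remarks

We have shown that a local method can choose among exponentially many risk parity portfolios with a sharp worst-case guarantee, and that the real linear polarization bound can be attained in deterministic polynomial time. The guarantee matches the best bound valid for all inputs. We do not claim that the selected orthant is optimal for a given input.

Two questions remain open. The first is whether the strong bound $\sum_ie_i^2\le1$ of [13] can be attained, or approached within a factor $1+\epsilon$, by a classical polynomial-time algorithm. Theorem 5.1 misses it by the factor $9(1+\log n)$. The second concerns unequal risk budgets, which correspond to the weighted inequalities of [9]. Our proof does not cover them, because Lemma 2.2(2) requires all the inner products to be measured on a common scale.
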